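# A Short Proof of the Two-product Ordering Rule for the Robust Newsvendor Model with Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the Robust Multi-product Newsvendor Model with Substitution (R-MNMS) of Zhang, Xie and Sarin. Their main closed-form theorem gives optimal order quantities for two products when at most one demand deviates, assuming certain bounds on the deviations. Its proof compares seventeen candidate solutions over nine regions. We replace this enumeration by a direct argument: either a bound on sales shows that one product suffices, or one inequality reduces the problem to a line segment on which the worst-case profit is affine. The argument uses only two of the four assumed bounds, and it corrects an interchange of two formulas in the printed statement. We also give short proofs of the other three theorems original to that paper: NP-hardness of evaluating the worst-case profit, the closed form without substitution, and exactness of a conservative approximation when there is no substitution or the budget is full.

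*Keywords:* Newsvendor model, substitution, robust optimization, budget of uncertainty, closed-form solution

## 1. Introduction

This paper concerns a retailer who stocks several similar products before demand is known. A customer who finds one brand of coffee sold out may buy another, so a shortage of one product can absorb a surplus of the other. Zhang, Xie and Sarin [10] asked which order maximizes the worst-case profit when at most $k$ demands differ from their forecasts. The objective need not be concave, even for two products. They nevertheless solved the two-product case with $k=1$ in closed form, under an assumption on the sizes of the deviations [10, Theorem 2]. Our main purpose is to give a simple proof of that theorem.

### 1.1. Relevant Literature

Earlier work divides according to whether the demand distribution is known. For a known distribution, [7] studied centralized and competitive stocking under proportional substitution, and [5] related a two-product model to the classical newsvendor problem. The paper [9] characterized optimal orders for deterministic demand and treated random demand by integer programming.

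For partially known demand, [3] studied competition under a regret criterion, and [6] studied two products with moment information. The model of [10] instead uses a budget of uncertainty in the sense of [2]. For budgeted problems such as the newsvendor without substitution, [1] obtained conservative approximations by relaxing an integer program for the adversary.

The only earlier proof of the two-product theorem that we know is [10, Appendix A.3]. It divides the quadrant into nine regions, three of them handled by symmetry, lists their candidate optima in eight tables, and eliminates candidates by pairwise comparison. In contrast, the proof below compares an arbitrary order directly with an order that is equally exposed to the two adverse scenarios. Equalizing scenarios is a familiar idea in max-min problems. The work lies in justifying it globally without concavity.

### 1.2. Summary of Main Contributions

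The model and the optimal order formulas are due to [10]. Our contributions are the following.

(i) We prove the two-product theorem directly from the definition of the profit. We drop the upper bounds in [10, Assumption 2], cover the parameter values at which a denominator vanishes, and correct the printed statement.

(ii) We prove the hardness theorem [10, Theorem 1] in a few lines. As in [10], the reduction is from the clique problem, but it needs no products for the edges.

(iii) We give short proofs of the results on zero substitution and on the conservative approximation [10, Theorems 3 and 5]. The former uses a standard formula for the sum of the $k$ largest entries of a vector (cf. [2, 8]).

Theorem 4 of [10] is quoted there from [9], and we do not treat it.

Section 2 sets up the model, and Section 3 addresses its complexity. Section 4 contains the closed forms, including the main theorem. Section 5 treats the approximation, and Section 6 concludes. The four proofs, in Appendix A, are independent of one another.

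*Notation:* We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. Inequalities between vectors are componentwise, and $P\cdot Q$ is the inner product. We omit the bars that [10] places on $P$, $S$ and $\alpha$.

## 2. Model Formulation

Product $i\in[n]$ has price $p_i$, cost $c_i$ and salvage value $s_i$, with $p_i\ge c_i\ge s_i$. Put $P_i=p_i-c_i$ and $S_i=p_i-s_i$, so that $0\le P_i\le S_i$. A fraction $\alpha_{ji}\in[0,1]$ of the unmet demand for product $j$ passes to product $i$, and $\alpha_{ii}=0$. For an order $Q\ge0$ and a demand $d\ge0$, the sales are

$$\sigma_i=\min\Big\{Q_i,\ d_i+\sum_j\alpha_{ji}(d_j-Q_j)_+\Big\}.$$

The profit is the left side of

$$P\cdot Q-S\cdot(Q-\sigma)\ \le\ P\cdot\sigma, \tag{1}$$

and the inequality holds because $S\ge P$ and $Q\ge\sigma$.

At most $k\in\{0,\dots,n\}$ demands may leave their nominal values $D_i$. They do so within intervals $[D_i-l_i,D_i+u_i]$, where $0\le l_i\le D_i$ and $u_i\ge0$. As in [10, Assumption 1], each substitution rate varies freely in its own interval.

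Sales, and hence profit, are nondecreasing in every demand and every rate. The adversary may therefore put each rate at its lower endpoint, which $\alpha_{ji}$ denotes from now on, and choose $d_i=D_i-l_iz_i$ for a *scenario*

$$z\in X:=\Big\{z\in\{0,1\}^n:\sum_i z_i\le k\Big\}.$$

Thus R-MNMS is the problem

$$v^*=\max_{Q\ge0}f(Q),\qquad f(Q):=P\cdot Q-R(Q), \tag{2}$$

where $R(Q)$ is the worst-case loss on unsold stock:

$$R(Q)=\max_{z\in X}\sum_i S_i\Big(Q_i-D_i+l_iz_i-\sum_j\alpha_{ji}(D_j-l_jz_j-Q_j)_+\Big)_+. \tag{3}$$

## 3. Complexity of the Inner Maximization Problem

For general $n$ and $k$, even evaluating one order is hard. The reason is that the unsold stock can be made to count the edges of an induced subgraph.

**Theorem 1** (cf. [10, Theorem 1]). *Computing $R(Q)$ is NP-hard when $n$ and $k$ are part of the input, even if $S_i=1$ for all $i$ and $\sum_i\alpha_{ji}<1$ for all $j$.*

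*Proof.* See Appendix A.1. □

## 4. Two Special Cases: Closed-form Optimal Solutions

### 4.1. Special Case I: $n=2$, $k=1$

Write $a=\alpha_{12}$ and $b=\alpha_{21}$.

**Assumption 1.** $l_1\ge bl_2$ *and* $l_2\ge al_1$.

Assumption 2 of [10] also requires $l_1\le bD_2$ and $l_2\le aD_1$. We do not need these bounds.

The proof of the next theorem rests on two ideas. (1) If a product earns no more than its customers would bring in by switching, a weighted bound on sales shows that it can be dropped. (2) Otherwise every order is weakly dominated by a point of one segment, along which the two adverse scenarios cost the same. The profit is affine on that segment, so an endpoint is optimal.

**Theorem 2** (cf. [10, Theorem 2]). *Let $n=2$ and $k=1$, and let Assumption 1 hold.*

*Case 1: If $P_1\le aP_2$, then $(0,\ D_2-l_2+aD_1)$ is optimal.*

*Case 2: If $P_2\le bP_1$, then $(D_1-l_1+bD_2,\ 0)$ is optimal.*

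*Case 3: If $P_1\ge aP_2$ and $P_2\ge bP_1$, then the better of two orders $A$ and $B$ is optimal. Here*

$$A=\Big(D_1-\frac{l_1-bl_2}{1-ab},\ D_2-\frac{l_2-al_1}{1-ab}\Big),$$

*and $B$ is given as follows.*

*Sub-case 3.1: If $S_1l_1\ge S_2l_2$, then* $B=\Big(D_1-\dfrac{S_1l_1-S_2l_2}{S_1-aS_2},\ D_2\Big)$.

*Sub-case 3.2: If $S_1l_1\le S_2l_2$, then* $B=\Big(D_1,\ D_2-\dfrac{S_2l_2-S_1l_1}{S_2-bS_1}\Big)$.

*If $ab=1$, take $A=(D_1-l_1,D_2)$. If the denominator in $B$ vanishes, take $B=D$.*

*Proof.* See Appendix A.2. □

**Remark 1.** In the version of [10] available to us, the statement of Theorem 2 interchanges the two formulas for $B$. Its proof ends with the assignment given above, which is evidently the intended one.

The correction is necessary. Take $D=(10,10)$, $l=(3,2)$, $a=b=\tfrac12$, $P=(9,9)$ and $S=(10,10)$. These data satisfy all the assumptions of [10]. The printed candidates $(\tfrac{22}3,\tfrac{28}3)$ and $(10,12)$ have worst-case profits $150$ and $148$, whereas $B=(8,10)$ earns $152$.

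### 4.2. Special Case II: $\alpha=0$

Suppose that every $S_i$ is positive, so that the critical ratios $r_i=P_i/S_i$ are defined. Put $h_i=S_il_i$, and number the products so that $h_1\ge\dots\ge h_n$. An optimal order caps the possible loss on every product at a common level.

**Theorem 3** (cf. [10, Theorem 3]). *Let $\alpha=0$ and $S_i>0$ for all $i$. If $\sum_i r_i\le k$, put $\lambda^*=0$. Otherwise put $\lambda^*=h_m$, where $m$ is the first index with $r_1+\dots+r_m>k$. Then an optimal order and the optimal value are*

$$Q_i^*=D_i-l_i+\min\{l_i,\lambda^*/S_i\},\qquad v^*=P\cdot(D-l)+\sum_i r_i\min\{h_i,\lambda^*\}-k\lambda^*.$$

*Proof.* See Appendix A.3. □

## 5. Conservative Approximation

For binary $z$, the unsold stock of product $i$ in (3) equals $(\gamma_i+\sum_j g_{ji}z_j)_+$, where

$$\gamma_i=Q_i-D_i-\sum_j\alpha_{ji}(D_j-Q_j)_+,\qquad g_{ii}=l_i,$$

$$g_{ji}=\alpha_{ji}\big[(D_j-Q_j)_+-(D_j-l_j-Q_j)_+\big]\ge0\quad(j\ne i).$$

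The approximation of [10] replaces $R$ by the linear program

$$R^C(Q)=\max\Big\{\sum_iS_i\Big(\gamma_ix_i+\sum_jg_{ji}y_{ji}\Big):\ x,z\in[0,1]^n,\ \sum_iz_i\le k,\ 0\le y_{ji}\le\min\{x_i,z_j\}\Big\}. \tag{4}$$

Its value is $v^{CA}=\max_{0\le Q\le M}\{P\cdot Q-R^C(Q)\}$, where $M_i=D_i+\sum_j\alpha_{ji}D_j$. This is Model (26) of [10]. Their Model (27) is the same problem with (4) replaced by its dual.

**Theorem 4** (cf. [10, Theorem 5]). *We have $v^{CA}\le v^*$, with equality if $\alpha=0$ or $k=n$.*

*Proof.* See Appendix A.4. □

## 6. Conclusion

Under Assumption 1, the two-product problem with $k=1$ has a simple structure despite its nonconcavity. Either one product can be dropped, or some optimal order lies on a segment of orders equally exposed to both adverse scenarios. At one end of that segment nothing is ever left unsold. At the other, one product is stocked to its nominal demand. A natural next question is whether a similar path of orders solves the problem with $k=1$ and more products.

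## Appendix A. Proofs

### A.1 Proof of Theorem 1

Deciding whether a given graph has a clique of a given size $k$ is NP-complete [4]. Given a simple graph on $[n]$, use the budget $k$ and set

$$S_i=1,\qquad Q_i=\frac{\deg(i)}n,\qquad D_i=l_i=Q_i+1,\qquad \alpha_{ji}=\begin{cases}1/n,&\text{if } ij\text{ is an edge},\\0,&\text{otherwise.}\end{cases}$$

Fix a scenario and let $Z=\{i:z_i=1\}$. A product outside $Z$ sells out and is short by exactly one unit. A product $i\in Z$ has no demand of its own and receives demand $1/n$ from each neighbor outside $Z$. Its unsold stock is therefore $1/n$ times its number of neighbors inside $Z$. Hence

$$R(Q)=\frac2n\max_{|Z|\le k}\#\{\text{edges with both ends in }Z\}.$$

This equals $k(k-1)/n$ exactly when the graph has a clique of size $k$. □

### A.2 Proof of Theorem 2

**Cases 1 and 2.** By symmetry it suffices to treat Case 1. Let $Q^*=(0,\ D_2-l_2+aD_1)$. Under this order, product 2 faces total demand $d_2+ad_1$. This is at least $Q_2^*$ in every scenario, because $al_1\le l_2$. So nothing is left unsold, and $f(Q^*)=P_2Q_2^*$.

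Now take any order $Q$ and the demand $d=(D_1,D_2-l_2)$. The sales satisfy

$$a\sigma_1+\sigma_2\le ad_1+d_2=Q_2^*.$$

If $Q_1\le d_1$, this follows from $\sigma_1\le Q_1$ and $\sigma_2\le d_2+a(d_1-Q_1)$. If $Q_1>d_1$, then $\sigma_2=\min\{Q_2,d_2\}$, so $\sigma_1\le d_1+b(d_2-\sigma_2)$, and it follows from $ab\le1$. By (1),

$$f(Q)\le P\cdot\sigma\le P_2(a\sigma_1+\sigma_2)\le f(Q^*).$$

**Case 3.** Define

$$E_1(Q)=Q_1-D_1+l_1-b(D_2-Q_2)_+,\qquad E_2(Q)=Q_2-D_2+l_2-a(D_1-Q_1)_+.$$

Lowering the demand for product $i$ leaves $E_i(Q)_+$ units of it unsold. If $Q\le D$, a product with nominal demand sells out. Therefore

$$R(Q)\ge\max\{0,\ S_1E_1(Q),\ S_2E_2(Q)\},\quad\text{with equality if }Q\le D. \tag{5}$$

*Step 1: The profit is affine on the segment $AB$.* The vector $x=D-A$ is nonnegative by Assumption 1, and it solves $x_1+bx_2=l_1$ and $ax_1+x_2=l_2$. (If $ab=1$, then $a=b=1$ and $l_1=l_2$.) Hence $D-l\le A\le D$ and $E_1(A)=E_2(A)=0$.

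By symmetry, assume $S_1l_1\ge S_2l_2$. At the point $(D_1-t,D_2)$, with $t\ge0$,

$$S_1E_1-S_2E_2=S_1(l_1-t)-S_2(l_2-at).$$

This is nonnegative at $t=0$ and nonpositive at $t=l_1$, so it has a root $t\in[0,l_1]$. That root gives $B$, where we take $t=0$ if the expression is constant. Hence $D-l\le B\le D$ and $S_1E_1(B)=S_2E_2(B)\ge0$.

Both $E_i$ are affine on $\{Q\le D\}$. By (5), every point $C$ of the segment $AB$ therefore satisfies

$$R(C)=S_1E_1(C)=S_2E_2(C). \tag{6}$$

Thus $R$ and $f$ are affine on $AB$, and $R(A)=0$. It remains to find, for each order $Q$, a point $C\in AB$ with $f(Q)\le f(C)$.

*Step 2: Every order is weakly dominated by a point of $AB$.* If $R(Q)\le R(B)$, choose $C\in AB$ with $R(C)=R(Q)$. Otherwise choose $C=B$. Put

$$w=Q-C,\qquad\delta=R(Q)-R(C)\ge0.$$

We must show that $P\cdot w\le\delta$.

Since $(D_2-Q_2)_+-(D_2-C_2)_+\le(-w_2)_+$, the definition of $E_1$ gives

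$$(w_1)_+\le\big(E_1(Q)-E_1(C)\big)_++b(-w_2)_+.$$

By (5) and (6), $S_1\big(E_1(Q)-E_1(C)\big)_+\le\delta$. Multiply the last display by $P_1$, and use $P_1\le S_1$ and $bP_1\le P_2$. This gives the first inequality below, and exchanging the products gives the second:

$$P_1(w_1)_+-P_2(-w_2)_+\le\delta,\qquad P_2(w_2)_+-P_1(-w_1)_+\le\delta. \tag{7}$$

If $\delta=0$, adding the two inequalities gives $P\cdot w\le0$. If $w_2\le0$ or $w_1\le0$, the first or second inequality, respectively, gives $P\cdot w\le\delta$.

The only remaining possibility is $C=B$ and $w\ge0$. Then $Q\ge B\ge d$ for the demand $d=(D_1-l_1,D_2)$, so no customer switches under this demand. Also $S\cdot(B-d)=S_1E_1(B)=R(B)$. Hence

$$R(Q)\ge S\cdot(Q-d)=R(B)+S\cdot w\ge R(B)+P\cdot w,$$

and again $P\cdot w\le\delta$. □

### A.3 Proof of Theorem 3

In each scenario, the profit from product $i$ is nondecreasing for $Q_i\le d_i$ and nonincreasing for $Q_i\ge d_i$. We may therefore assume $D-l\le Q\le D$. Put $q_i=S_i(Q_i-D_i+l_i)\in[0,h_i]$. Then

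$$R(Q)=\max_{z\in X}q\cdot z=\min_{\lambda\ge0}\Big\{k\lambda+\sum_i(q_i-\lambda)_+\Big\}.$$

Indeed, $q_iz_i\le\lambda z_i+(q_i-\lambda)_+$ gives one inequality. Equality is attained when $\lambda$ is the $k$th largest $q_i$, or the largest if $k=0$. Consequently

$$v^*-P\cdot(D-l)=\max_{\lambda\ge0}\ \max_{0\le q\le h}\Big\{\sum_i\big(r_iq_i-(q_i-\lambda)_+\big)-k\lambda\Big\}.$$

Since $0\le r_i\le1$, the inner maximum is attained at $q_i=\min\{h_i,\lambda\}$. Its value is $\sum_ir_i\min\{h_i,\lambda\}-k\lambda$. This piecewise linear function has right derivative $\sum_{i:h_i>\lambda}r_i-k$, which is positive for $0\le\lambda<\lambda^*$ and nonpositive for $\lambda\ge\lambda^*$. So $\lambda^*$ is a maximizer, and both formulas follow. □

### A.4 Proof of Theorem 4

Units of product $i$ beyond $M_i$ never sell. Removing them does not affect the other products, since $M_i\ge D_i$. Thus the restriction $Q\le M$ does not change $v^*$, and it suffices to compare $R^C$ with $R$.

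Given $z\in X$, let $x_i=1$ if $\gamma_i+\sum_jg_{ji}z_j>0$ and $x_i=0$ otherwise, and put $y_{ji}=x_iz_j$. The objective of (4) then equals the loss in scenario $z$. Hence $R^C\ge R$, and so $v^{CA}\le v^*$.

If $k=n$, every feasible point of (4) satisfies

$$\gamma_ix_i+\sum_jg_{ji}y_{ji}\le x_i\Big(\gamma_i+\sum_jg_{ji}\Big)\le\Big(\gamma_i+\sum_jg_{ji}\Big)_+.$$

The right side is the unsold stock of product $i$ in the scenario $(1,\dots,1)\in X$. Hence $R^C\le R$.

If $\alpha=0$, every feasible point of (4) satisfies

$$\gamma_ix_i+l_iy_{ii}=\gamma_i(x_i-y_{ii})+(\gamma_i+l_i)y_{ii}\le(1-y_{ii})(\gamma_i)_++y_{ii}(\gamma_i+l_i)_+.$$

Multiply by $S_i$ and sum over $i$. The resulting bound is affine in $(y_{11},\dots,y_{nn})$. This vector lies in the polytope $\{t\in[0,1]^n:\sum_it_i\le k\}$, whose vertices are the points of $X$. At each vertex the bound equals the loss in that scenario, so again $R^C\le R$. □
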